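# Learning of Ising Models on Distributed Data: Optimal Communication with and without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $d$ machines observes one coordinate of i.i.d. samples from an Ising model, and a central machine must recover the graph. For models of width $\lambda$, order $e^{4\lambda}$ samples are needed in the worst case, so forwarding the samples costs that many bits per machine. We determine how far this cost can be reduced. For bounded degree and minimum coupling $\alpha$, the optimal interactive cost is $e^{2\lambda}\alpha^{-2}\log d$ bits per machine, up to a factor $O(\lambda^2\log\lambda)$. For arbitrary graphs, up to factors polynomial in $d$, $\lambda$ and $1/\alpha$, the optimal cost is $e^{3\lambda}$ if every machine sends a single message, and $e^{2\lambda}$ if one round of feedback is allowed. Further rounds do not improve the exponent. The lower bounds hold for arbitrary encoders and any number of samples.

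**Index Terms.** Structure learning, Ising model, vertically distributed data, communication complexity.

## 1 Introduction

Large datasets are often split by attribute, with each site recording a different feature of the same samples. In this *vertical model*, no site can see a dependence on its own. Everything that is learned about the graph of dependencies has to pass through the communication links.

Tavassolipour, Motahari and Manzuri Shalmani [1] showed that one bit per sample from each machine is enough to learn a Gaussian tree. They asked what happens for sparse Markov random fields on discrete variables, and what changes when the machines can communicate with each other. We answer these questions for Ising models, with communication by broadcast.

For binary variables one bit per sample is lossless, so the question is whether much less will do. This matters most for strong interactions, because the number of samples grows exponentially in the width $\lambda$, the largest total weight at a node. Compressing each machine's data separately does not help in general: without external fields, every machine sees a sequence of fair coin flips.

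We show that three exponents govern the problem.

| Scheme | Bits per machine | Upper bound | Lower bound |
|---|---|---|---|
| Forward all samples | $e^{4\lambda}$ | Theorems 1, 2 | Theorem 3 |
| One message per machine | $e^{3\lambda}$ | Theorem 2(b) | Theorem 4 |
| Interactive | $e^{2\lambda}$ | Theorems 1, 2(a) | Theorem 3 |

For arbitrary graphs the entries are tight up to polynomial factors. For bounded degree we also obtain the optimal dependence of the interactive cost on the dimension and on the weakest edge. In terms of $\lambda$, that cost is the square root of the number of samples, and no extra samples are needed beyond a logarithmic factor.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 treats sparse graphs and Section 5 arbitrary graphs. Section 6 gives the lower bounds, one of which is proved in the appendix. Section 7 lists what remains open.

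## 2 Related Work

### 2.1 Structure Learning

Santhanam and Wainwright [2] showed that the centralized sample complexity of Ising model selection is exponential in the width. Efficient algorithms with sample size logarithmic in $d$ are given in [3], [4], [5]. Lokhov et al. [6] discuss the best exponent in the interaction strength, which they place between 1 and 4. These works assume that the samples are available in one place. Our contribution concerns communication, and the first row of the table serves only as a benchmark.

### 2.2 Distributed Statistical Inference

Inference from vertically split data goes back to the work surveyed in [7]. Tight bounds with unlimited samples are known for a scalar correlation [8]. Covariance matrices are studied in [9] and [10], and [9] shows that interaction helps when the parties hold very different numbers of features.

The closest result is due to Liu [11]. He determined the cost of estimating the dependence between two rare Bernoulli variables, where interaction saves a logarithmic factor. Theorem 3 is his lower bound combined with Fano's inequality. In his setting each party can recognize its own rare samples. In a general Ising model the informative samples are rare only jointly, in a way that depends on the unknown graph. To our knowledge, Theorems 1, 2 and 4 are new.

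We use several known tools. Recovering a sparse combination of sources from their syndromes is the idea of Körner and Marton [12]. Estimating entries of a vector from random sign projections follows [13], and selecting samples by leverage follows [14]. The proof of Theorem 4 builds on the conditional information method and the $\ell_\infty$ lower bound of Bar-Yossef et al. [15], and on a weak form of an inequality of Jayram [16].

## 3 Problem Statement and Proposed Methods

An Ising model on $\{\pm1\}^d$ is a distribution
$$P(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_j\theta_jx_j\Big).$$
Its edges are the pairs with $\theta_{ij}\ne0$, and $N_j$ is the neighborhood of $j$. Its *width* is $\max_j(|\theta_j|+\sum_i|\theta_{ij}|)$. Let $\mathcal I(d,\lambda,\alpha)$ be the class of models of width at most $\lambda$ with $|\theta_{ij}|\ge\alpha$ on every edge. Let $\mathcal I_\Delta(d,\lambda,\alpha)$ be the subclass of maximum degree at most $\Delta$. The parameters $d\ge2$, $\lambda\ge1$, $0<\alpha\le1$ and $\Delta$ are known.

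The samples $x^{(1)},\dots,x^{(n)}$ are i.i.d. from $P$, and machine $j$ holds the column $X_j=(x_j^{(1)},\dots,x_j^{(n)})$. Public randomness is allowed.

In a *one-shot* protocol each machine sends one message to the center, as in [1]. In an *interactive* protocol the messages are broadcast and may depend on earlier messages. Our protocols need only a weak form of interaction, in which the center asks machines for specified entries of their columns.

A protocol *learns* a class at cost $k$ if no machine ever sends more than $k$ bits and, for every model in the class, the center outputs the correct graph with probability at least $3/4$.

Write $h_j(x)=\theta_j+\sum_i\theta_{ij}x_i$, $\phi(u)=1/(1+e^{-2u})$ and $\delta=\phi(-\lambda)\asymp e^{-2\lambda}$. Then
$$P(x_j=\sigma\mid x_{-j})=\phi(\sigma h_j(x))\ge\delta .$$
Suppose an affine function $\ell$ has coefficient $c$ on $x_j$. For every $x_{-j}$, one of its two completions has $|\ell|\ge|c|$. Hence
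$$P(|\ell|\ge|c|)\ge\delta. \tag{1}$$

We write $P_n$ and $\mathbb E_n$ for the empirical law and mean of the first $n$ samples, and $\mathrm{kl}$ for the binary relative entropy. Since $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$, the Chernoff bound shows that for a fixed event $E$,
$$\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le\sqrt{L/n} \tag{2}$$
except with probability $2e^{-L}$. When (2) holds, each of $P_n(E)$ and $P(E)$ is at most twice the other plus $2L/n$.

**Remark 1.** Take four spins with no fields and $\theta_{12}=\theta_{34}=\lambda-\alpha$. Let either $\theta_{13}=\theta_{24}=\alpha$ or $\theta_{14}=\theta_{23}=\alpha$. The log-likelihood ratio of the two models is $\alpha(x_1-x_2)(x_3-x_4)$, which is nonzero with probability $O(e^{-4\lambda})$. However, $X_1-X_2$ and $X_3-X_4$ have density $O(e^{-2\lambda})$ and can be recovered from short linear sketches. We show that a saving of this kind is available in every model, without knowing the model.

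### 3.1 Proposed Methods

**Syndrome method.** A few uncompressed samples show which affine functions are rarely nonzero. Syndromes then reveal these functions on many more samples. Where they are nonzero, the center asks for the values of a few further spins.

**Projection method.** The machines send random projections of their columns. With feedback, the center uses them to locate samples of high leverage and requests those samples. Without feedback, the projections approximately preserve, sample by sample, the likelihood ratio of any two models that remain hard to distinguish.

## 4 Structure Learning with Syndromes

**Theorem 1.** *For every $\Delta$ there is a constant $C$ such that an interactive protocol with at most $C\lambda$ rounds learns $\mathcal I_\Delta(d,\lambda,\alpha)$ with*
$$k\le C\lambda^2e^{2\lambda}\,\frac{\log(d\lambda)}{\alpha^2},\qquad n\le Ce^{4\lambda}\,\frac{\log(d\lambda)}{\alpha^2}.$$

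In this section constants depend only on $\Delta$.

### 4.1 Rare Functions

Set
$$w=3\Delta,\quad \gamma=2^{-\Delta}/160,\quad w_0=w(2+2^w/\gamma)+1,\quad T=\lceil\log_2(1/\delta)\rceil+w+3 .$$
Let $\xi$ be a small constant multiple of $\alpha$, and $L$ a large constant multiple of $\log(d\lambda)$. Put $m=\lceil C_*L/(\xi^2\delta)\rceil$, where the large constant $C_*$ is chosen last. Stage $t\in\{0,\dots,T\}$ uses the first $n_t=2^tm$ samples and the threshold $p_t=2^{-t}$. By the choice of $C_*$, the quantity $L/m$ is as small a fraction of $p_T$ as we wish.

By a union bound, with probability at least $3/4$, inequality (2) holds for all $n_t$ and all events that depend on at most $w_0$ variables. We assume this from now on. The protocol aborts if a step is impossible or exceeds the budget.

The machines first send $m$ samples uncompressed, so the center knows $R=P_m$.

**Definition 1.** Fix a stage $t$ and a set $V$ of at most $w$ variables.

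- A pattern $z\in\{\pm1\}^V$ is *common* if $R(x_V=z)>p_t$.
- $\mathcal R_t(V)$ is the space of affine functions of $x_V$ that vanish on all common patterns. We call these functions *rare*.
- The *class* of $z$ is $D(V,z)=\{x: a(x)=a(z)\text{ for all }a\in\mathcal R_t(V)\}$. It is *rare* if $a(z)\ne0$ for some $a\in\mathcal R_t(V)$.

A node $j$ is *pinned* at stage $t$ if, for some such $V$, a rare function has a nonzero coefficient on $x_j$. We then fix one such function $a$ and put $Y_j=\{a\ne0\}$.

The space $\mathcal R_t(V)$ grows with $V$ and shrinks as $t$ increases. Every rare class, and the set where a rare function is nonzero, has $R$-measure at most $2^wp_t$.

All nodes are pinned at stage $0$. If $j$ is pinned, (1) gives $P(Y_j)\ge\delta$, so $2^wp_t\ge R(Y_j)\ge\delta/4$. Hence no node is pinned at stage $T$. Let $t_j$ be the first stage at which $j$ is not pinned.

**Lemma 1.** *There is a constant $C_0$ with the following property. If an affine function $\ell$ of $x_V$ satisfies $|\ell|\le\varepsilon$ on the common patterns, then $|\ell-a|\le C_0\varepsilon$ everywhere for some $a\in\mathcal R_t(V)$.*

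*Proof.* Let $Z$ be the set of common patterns. Restriction of affine functions to $Z$ has a linear right inverse on its image. Apply it to $\ell|_Z$ and subtract the result from $\ell$. There are finitely many pairs $(|V|,Z)$, so the norms of these inverses are bounded. ∎

**Lemma 2.** *With $O((t+1)m)$ bits from each machine, the center can compute $a(x^{(s)})$ for every rare function $a$ of stage $t$ and every $s\le n_t$.*

*Proof.* Each $\mathcal R_t(V)$ has a basis of functions with integer coefficients and values bounded by a constant. Choose a prime $Q$ larger than twice that constant. By (2), each basis function is nonzero on at most $Cp_tn_t=Cm$ of the $n_t$ samples.

By the Gilbert–Varshamov bound, some matrix $H$ over $\mathbb F_Q$ with $O((t+1)m)$ rows has no nonzero kernel vector of weight at most $2Cm$. Machine $i$ sends $HX_i$. By linearity, the center knows the syndrome of the vector of values of each basis function. The syndrome determines this sparse vector modulo $Q$, and hence exactly. ∎

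### 4.2 The Protocol

A *candidate* for node $j$ is an affine function of at most $\Delta$ variables other than $x_j$. Write $x^{j\to\sigma}$ for $x$ with its $j$th entry set to $\sigma$. Each stage $t<T$ has four steps.

1. **Decode.** Run the procedure of Lemma 2.

2. **Cover.** For each pinned $j$, start with $F_j=\emptyset$. While some rare class $D=D(V,z)$ with $j\notin V$ satisfies $R((D\cap Y_j)\setminus F_j)>\gamma p_t$, replace $F_j$ by $F_j\cup D$. This stops after at most $2^w/\gamma$ additions. Put $G_j=Y_j\cup F_j$. Then $R(G_j)\le Cp_t$. So $O(m)$ of the first $n_t$ samples lie in $G_j$, and the center knows which ones.

3. **Query.** For each pinned $j$, choose a candidate $g_j$ that has passed all earlier stages, and let $S_j$ be its set of variables. Make these choices so that each variable lies in at most $\Delta$ of the sets $S_j$. The machines in $S_j\cup\{j\}$ send their entries for the samples $s\le n_t$ that lie in $G_j$.

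4. **Test.** Let $g$ be a candidate for a pinned node $j$. Consider a set $V\supseteq S_j\cup\operatorname{supp}g$ with $j\notin V$ and $|V|\le w$, a pattern $z$ whose class is rare, and a sign $\sigma$. Define
$$A=D(V,z)\cap\{x_{S_j}=z_{S_j}\},\qquad A_\sigma=\{x\in A:x^{j\to\sigma}\in G_j\}.$$
The candidate *passes* stage $t$ if, for all such choices with $R(A_\sigma)\ge2^{-\Delta-2}p_t$,
$$e^{-\xi}\le\frac{P_{n_t}(A_\sigma,\ x_j=\sigma)}{\mathbb E_R[\mathbf 1_{A_\sigma}\phi(\sigma g)]}\le e^{\xi}. \tag{3}$$

The events $F_j$, $A$ and $A_\sigma$ do not depend on $x_j$. The event in the numerator equals $A\cap G_j\cap\{x_j=\sigma\}$, so Steps 1 and 3 determine its frequency. All these events depend on at most $w_0$ variables.

### 4.3 Correctness of the Recovery

For a candidate $g$ for node $j$, let $\varepsilon_t(g)$ be the maximum of $|g-h_j|$ over the patterns on $N_j\cup\operatorname{supp}g$ that are common at stage $t$. An empty maximum is $0$, so $\varepsilon_0(g)=0$.

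**Lemma 3.** *There is a constant $C_1$ such that, for all $j$ and $t\le t_j$:*

*(a) the true field $h_j$ passes all stages before $t$;*

*(b) every candidate $g$ that passes all stages before $t$ has $\varepsilon_t(g)\le C_1\xi$.*

*Proof.* We use induction on $t$, for all nodes together. The case $t=0$ is trivial. Assume the claims for $t$, let $j$ be pinned at stage $t$, and write $p=p_t$. By (a), the choice in Step 3 is possible.

*The field is nearly constant on $A$.* Let $V\supseteq N_j\cup S_j$. By (b) and Lemma 1, $h_j-g_j$ is within $C_0C_1\xi\le1/2$ of a function $a\in\mathcal R_t(V)$. Both $g_j$ and $a$ are constant on $A$. Therefore
$$h_j\text{ varies by at most }1\text{ on }A. \tag{4}$$

*The true field passes.* If $R(A_\sigma)\ge2^{-\Delta-2}p$, then $P(A_\sigma)\ge p/C$. Thus
$$\pi:=P(A_\sigma,x_j=\sigma)=\mathbb E[\mathbf 1_{A_\sigma}\phi(\sigma h_j)]\ge\delta p/C .$$
By (2), the numerator of (3) equals $\pi$ up to relative error $C\sqrt{L/(m\delta)}$.

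For the denominator, split $A_\sigma$ into at most $2^\Delta$ pieces according to the pattern on $N_j$. On each piece, $R$ and $P$ differ by at most $C\sqrt{L/(mp)}\,P(A_\sigma)$. By (4), $\phi(\sigma h_j)$ varies by at most a factor $e^2$ over the pieces. Since $p\ge\delta/C$, the denominator also equals $\pi$ up to relative error $C\sqrt{L/(m\delta)}$. Both errors are at most $\xi/4$ when $C_*$ is large. This proves (a) for $t+1$.

*Passing candidates are accurate.* Let $g$ pass stage $t$, and put $\ell=g-h_j$. We show that, for an absolute constant $C_2$,
$$\varepsilon_{t+1}(g)\le2C_0\varepsilon_t(g)+C_2\xi. \tag{5}$$
Take a pattern on $N_j\cup\operatorname{supp}g$ of $R$-measure above $p/2$. Extend it to a pattern $z$ on $V=N_j\cup\operatorname{supp}g\cup S_j$ of $R$-measure above $2^{-\Delta-1}p$. By Lemma 1, $\ell$ is within $C_0\varepsilon_t(g)$ of a function in $\mathcal R_t(V)$. If the class of $z$ is not rare, this gives $|\ell(z)|\le C_0\varepsilon_t(g)$, as required.

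Otherwise $D=D(V,z)$ is rare, and
$$|\ell(x)-\ell(z)|\le2C_0\varepsilon_t(g)\quad\text{for }x\in A. \tag{6}$$
Choose $\sigma$ with $\sigma h_j(z)\le0$. By (4), on $A$ we have $\sigma h_j\le1$, and so $\phi(-\sigma h_j)>1/9$.

If $x\in A\setminus A_\sigma$, then $x\notin F_j$ and $x^{j\to\sigma}\notin Y_j$. The function defining $Y_j$ involves $x_j$, so $x^{j\to-\sigma}\in Y_j$. Consequently
$$P(A\setminus A_\sigma)\le9P((D\cap Y_j)\setminus F_j).$$
The stopping rule of Step 2 and two applications of (2) give
$$R(A\setminus A_\sigma)\le36\gamma p+38L/m\le2^{-\Delta-2}p .$$
Since $R(A)>2^{-\Delta-1}p$, the test (3) applies to $A_\sigma$, for both $g$ and $h_j$.

The two denominators therefore agree within a factor $e^{2\xi}$. So the ratio $\phi(\sigma g)/\phi(\sigma h_j)$ is at most $e^{2\xi}$ at some $x\in A_\sigma$, and at least $e^{-2\xi}$ at some $x'\in A_\sigma$. The function $\log\phi$ is increasing, with slope at least $2\phi(-2)$ on $(-\infty,2]$. Since $\sigma h_j\le1$ and $\xi$ is small, we get $\sigma\ell(x)\le C_2\xi$ and $\sigma\ell(x')\ge-C_2\xi$. With (6), this proves (5).

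Finally, for a fixed $g$ the sequence $\varepsilon_t(g)$ is nondecreasing. It increases at most $2^{2\Delta}$ times, since there are at most that many patterns. We need (5) only at these increases. This proves (b), with $C_1$ depending only on $C_0$, $C_2$ and $\Delta$. ∎

*Proof of Theorem 1.* For each $j$, the center takes a candidate $\hat g_j$ that passes all stages before $t_j$. Consider a pair $i,j$, ordered so that $t_i\le t_j$. By Lemmas 1 and 3, $\hat g_j-h_j$ is uniformly within $C_0C_1\xi<\alpha/2$ of a rare function of stage $t_j$.

Node $i$ is not pinned at that stage, so this rare function does not involve $x_i$. Hence the coefficient of $x_i$ in $\hat g_j$ differs from $\theta_{ij}$ by less than $\alpha/2$. Thresholding recovers the graph.

Each machine sends $O(mT^2)$ bits in total, and the number of samples is at most $n_T=O(m/\delta)$. ∎

**Remark 2.** The protocol need not learn every local field accurately. It reads each coupling from the endpoint that stays pinned longer.

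## 5 Structure Learning with Random Projections

We now drop the degree bound. Constants are absolute, and $\mathrm{poly}$ denotes a quantity bounded by a fixed power of $d\lambda/\alpha$.

**Theorem 2.** *The class $\mathcal I(d,\lambda,\alpha)$ can be learned from $\mathrm{poly}\cdot e^{4\lambda}$ samples*

*(a) by a two-round protocol with $k\le\mathrm{poly}\cdot e^{2\lambda}$;*

*(b) by a one-shot protocol with $k\le\mathrm{poly}\cdot e^{3\lambda}$.*

### 5.1 Typical Datasets

Let $K$ be a sufficiently large fixed power of $d\lambda/\alpha$.

- For (a), take $m=\lceil K/\delta\rceil$ and the least $T$ with $2^T\ge18d^2/\delta$.
- For (b), take $m=\lceil K/\delta^{3/2}\rceil$ and the least $T$ with $2^T\ge\delta^{-1/2}$.

In both cases put $n_t=2^tm$ for $0\le t\le T$, $N=n_T$, $L=\lceil Cd^3\log N\rceil$ and $r=36mL$. Since $L$ depends only logarithmically on $K$, we can make $K$ exceed any fixed polynomial in $L$ and $d\lambda/\alpha$.

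Let $\Phi_t$ be a public $r\times n_t$ matrix of independent random signs. The $t$th *sketch* of a machine is $\Phi_t$ applied to its first $n_t$ entries. It takes $O(r\log N)$ bits. For every affine $\ell$, the $t$th sketches determine the vector
$$\hat\ell^{\,t}=r^{-1}\Phi_t^\top\Phi_t\,\big(\ell(x^{(s)})\big)_{s\le n_t}.$$

**Definition 2.** A pair $(P,X)$, consisting of a model in the class and a dataset of $N$ points, is *typical* if the following hold for every $t$.

(i) Inequality (2) holds at $n=n_t$ for all events $\{f_1\ge0,f_2\ge0\}$, where $f_1,f_2$ are polynomials of degree at most two.

(ii) $\frac12\mathbb E\ell^2\le\mathbb E_{n_t}\ell^2\le2\,\mathbb E\ell^2$ for all affine $\ell$.

(iii) $|\hat\ell^{\,t}_s-\ell(x^{(s)})|^2\le2^t\,\mathbb E_m\ell^2/9$ for all affine $\ell$ and all $s\le n_t$.

**Lemma 4.** *The true model and data are typical with probability at least $3/4$.*

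*Proof.* By Sauer's lemma there are $2^{O(d^3)}$ events in (i), so a union bound applies.

By (1), every nonconstant coefficient of $\ell$ is at most $\sqrt{\mathbb E\ell^2/\delta}$ in absolute value. Also $|\ell|\le\sqrt{\mathbb E\ell^2}$ at some point. Hence
$$\ell(x)^2\le9d^2\,\mathbb E\ell^2/\delta\quad\text{for all }x. \tag{7}$$
Condition (i) gives $|P_n(E)-P(E)|\le P(E)/4+5L/n$ for $E=\{\ell^2\ge u\}$. Integrating over the range of $u$ allowed by (7) yields (ii).

For a fixed vector $v$, each entry of $r^{-1}\Phi_t^\top\Phi_tv-v$ is a weighted sum of independent signs with variance at most $\|v\|^2/r$. Apply Hoeffding's inequality to an orthonormal basis of the space of vectors $(\ell(x^{(s)}))_{s\le n_t}$, whose dimension is at most $d+1$. By a union bound and Cauchy–Schwarz, with probability at least $0.9$ all squared errors are at most $Ln_t\mathbb E_{n_t}\ell^2/r$. With (ii), this gives (iii). ∎

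In both protocols the machines send their first $m$ samples uncompressed. The center outputs the graph of any typical pair that would have produced the observed transcript. It therefore suffices to show that two typical pairs $(P,X)$ and $(P',X')$ with the same transcript have the same graph.

Fix two such pairs. Expectations are under $P$. Put
$$q=\log(P'/P),\qquad \ell_j=h_j'-h_j,\qquad \Lambda(x)=\sup_{\ell\ne0}\frac{\ell(x)^2}{\mathbb E_m\ell^2},$$
where the supremum is over affine functions.

The *leverage* $\Lambda$ is the sum of the squares of an $\mathbb E_m$-orthonormal basis of affine functions. It is thus a quadratic polynomial, and it is the same for both pairs. By (ii) and (7), $1\le\Lambda\le18d^2/\delta$ and $\mathbb E_{n_t}\Lambda\le4(d+1)$.

Flipping $x_j$ changes $q$ by $\pm2\ell_j$, and $|\ell_j|\le2\lambda$. So every $x_{-j}$ has a completion at which
$$\min(q^2,1)\ge\ell_j^2/(4\lambda^2). \tag{8}$$

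**Lemma 5.** *Suppose that, among their first $n_t$ points, $X$ and $X'$ have the same points with $\Lambda\ge u$, counted with multiplicity. Then*
$$\mathbb E[\min(q^2,1);\Lambda\ge u]\le CL^2/n_t.$$

*Proof.* Let $0<\tau\le1$, and let $E$ be $\{q\ge\tau,\Lambda\ge u\}$ or $\{q\le-\tau,\Lambda\ge u\}$. By (i), $\sqrt{P(E)}$ and $\sqrt{P'(E)}$ differ by at most $2\sqrt{L/n_t}$. By the definition of $q$, they differ by at least $(\tau/3)\sqrt{P(E)}$. Hence $P(q^2\ge v,\Lambda\ge u)\le72L/(vn_t)$ for $v\le1$. Integrate over $v\in[1/n_t,1]$, and bound the remaining range by $1/n_t$. ∎

### 5.2 Two Rounds

Two different graphs can have $\mathbb E\min(q^2,1)$ of order $\delta^2$, as in Remark 1. Weighting by leverage always recovers one factor of $\delta$.

**Lemma 6.** *If $|\theta_{ij}-\theta'_{ij}|\ge\alpha$ for some $i,j$, then*
$$\mathbb E[\Lambda\min(q^2,1)]\ge\frac{\alpha^2\delta}{64\lambda^2}.$$

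*Proof.* Write the left side as $\eta\alpha^2\delta/\lambda^2$. Order the pair so that $v=\mathbb E\ell_j^2\ge\mathbb E\ell_i^2$. Then $v\ge\alpha^2\delta$ by (1), and $\Lambda\ge\max(\ell_i^2,\ell_j^2)/(2v)$ by (ii).

For each $x_{-j}$, designate a *likely* completion, with conditional probability at least $1/2$. The other completion has conditional probability at least $\delta$. Partition the values of $x_{-j}$ into three sets.

- On $E_1$, the likely completion satisfies (8). Since $\Lambda\ge1$, we get $\mathbb E[\ell_j^2;E_1]\le8\eta\alpha^2\delta\le8\eta v$.

- On $E_2$, the likely completion satisfies neither (8) nor $|\ell_i|\ge\alpha$. The other completion then satisfies both, because the coefficient of $x_j$ in $\ell_i$ has absolute value at least $\alpha$. At that completion $\Lambda\ge\alpha^2/(2v)$. Hence $\mathbb E[\ell_j^2;E_2]\le8\eta v$.

- On the remainder $E_3$, the likely completion has $|\ell_i|\ge\alpha$. So $P(E_3)\le2v/\alpha^2$. Using (8) and $\Lambda\ge\ell_j^2/(2v)$ for all $x_{-j}$ gives $\mathbb E\ell_j^4\le8\eta\alpha^2v$. By Cauchy–Schwarz, $\mathbb E[\ell_j^2;E_3]\le4\sqrt\eta\,v$.

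Adding the three bounds gives $1\le16\eta+4\sqrt\eta$, so $\eta\ge1/64$. ∎

*Proof of Theorem 2(a).* In the first round the machines send the $m$ uncompressed samples and all $T+1$ sketches. For each $t$, the center marks the indices $s\le n_t$ for which
$$\sup_{\ell\ne0}\frac{|\hat\ell^{\,t}_s|}{\sqrt{\mathbb E_m\ell^2}}\ge\tfrac23\,2^{t/2}.$$
By (iii), every sample with $\Lambda\ge2^t$ is marked, and every marked sample has $\Lambda\ge2^t/9$. Thus at most $36(d+1)m$ samples are marked for each $t$. In the second round all machines send their marked entries. The cost is $\mathrm{poly}\cdot\delta^{-1}$.

Lemma 5 now applies with $u=2^t$ for each $t$. Therefore
$$\mathbb E[\Lambda\min(q^2,1)]\le\sum_{t=0}^T2^{t+1}\frac{CL^2}{n_t}=\frac{2C(T+1)L^2}{m}.$$
For large $K$ this is below the bound of Lemma 6, so the two graphs agree. ∎

### 5.3 One Round

*Proof of Theorem 2(b).* Each machine sends its $m$ uncompressed samples and its $T$th sketch, at cost $\mathrm{poly}\cdot\delta^{-3/2}$. Lemma 5 with $t=0$ and $u=1$, together with (8), gives
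$$\mathbb E\ell_j^2\le v:=\frac{C\lambda^2L^2}{\delta m}\quad\text{for all }j.$$

Let $x$ and $x'$ be the $s$th points of $X$ and $X'$. The sketches agree, so (ii) and (iii) give $|\ell_j(x')-\ell_j(x)|\le\sqrt{2^Tv}$ for all $j$.

View $q$ as a multilinear quadratic polynomial on $\mathbb R^d$. Its gradient is $\boldsymbol\ell=(\ell_1,\dots,\ell_d)$ and its Hessian is symmetric. With $\bar x$ the mean of $P$,
$$q(x')-q(x)=\langle\boldsymbol\ell(\bar x),x'-x\rangle+\Big\langle\frac{x+x'}2-\bar x,\ \boldsymbol\ell(x')-\boldsymbol\ell(x)\Big\rangle .$$
Since $|\ell_j(\bar x)|\le\sqrt v$, every one of the $N$ samples satisfies
$$|q(x')-q(x)|\le\varepsilon:=4d\sqrt{2^Tv}\le Cd\lambda L/\sqrt K. \tag{9}$$

For $\tau\ge\alpha/2$, condition (i) and (9) give
$$\sqrt{P'(q\ge\tau+\varepsilon)}\le\sqrt{P(q\ge\tau)}+2\sqrt{L/N},$$
$$\sqrt{P(q\le-\tau-\varepsilon)}\le\sqrt{P'(q\le-\tau)}+2\sqrt{L/N}.$$
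Let $f(\tau)$ be either $\sqrt{P(q\ge\tau)}$ or $\sqrt{P(q\le-\tau)}$. Since $P'=e^qP$, in both cases
$$f(\tau+\varepsilon)\le e^{-\alpha/4}f(\tau)+2\sqrt{L/N}.$$
Iterate from $\tau=\alpha/2$ and use $N\ge K/\delta^2$. For large $K$,
$$f(\alpha)\le\exp\Big(-\frac\alpha4\Big\lfloor\frac{\alpha}{2\varepsilon}\Big\rfloor\Big)+\frac{10}{\alpha}\sqrt{\frac LN}\le\frac\delta2 .$$
Thus $P(|q|\ge\alpha)\le\delta^2/2$.

Suppose that $|\theta'_{ij}-\theta_{ij}|\ge\alpha$. For any values of the other spins, $\sum_{x_i,x_j}x_ix_jq(x)=4(\theta'_{ij}-\theta_{ij})$. So one of the four completions has $|q|\ge\alpha$. Its conditional probability is at least $\delta^2$, a contradiction. ∎

## 6 Lower Bounds

### 6.1 Interactive Protocols

**Theorem 3.** *There are absolute constants $c>0$ and $\lambda_0$ such that, for $d\ge6$ and $\lambda\ge\lambda_0$, every protocol that learns $\mathcal I_1(d,\lambda,\alpha)$ satisfies both*
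$$k\ge ce^{2\lambda}\frac{\log d}{\alpha^2}\qquad\text{and}\qquad n\ge ce^{4\lambda}\frac{\log d}{\alpha^2}.$$

We use the following result from [8], [17], in the form given in [11, Section II]. For a pair of random variables $(U,V)$, let $s_\infty$ be the supremum of
$$\frac{I(U;V)-I(U;V\mid\Pi)}{I(U,V;\Pi)}$$
over transcripts $\Pi$ of two-party protocols on one copy of the pair. Then every two-party protocol on any number of i.i.d. copies satisfies
$$D_{\rm KL}(P_\Pi\|Q_\Pi)\le s_\infty H(\Pi). \tag{10}$$
Here $Q$ makes the two inputs independent and keeps their marginals.

*Proof.* Let $(U,V)\in\{0,1\}^2$ have law proportional to $\exp(4\alpha UV-2\lambda(U+V))$. In $\pm1$ variables this is one edge with coupling $\alpha$ and width $\lambda$. Its means are $\rho\asymp e^{-2\lambda}$. We first check the bound $s_\infty\le C\alpha^2\rho$, which is essentially that of [11].

Let $F(a,b)$ be the mutual information of the binary pair with means $a,b$ and log-odds ratio $4\alpha$, with $F=0$ if either mean is $0$ or $1$. Give the four cells weights $1,y,z,e^{4\alpha}yz$. Near the origin, the map $(y,z)\mapsto(a,b)$ has an analytic inverse. There, the ratio of each cell to the product of its marginals is analytic and positive.

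So $F$ is analytic near $a=b=0$, uniformly for $\alpha\in[0,1]$. It vanishes when $a=0$ or $b=0$, and to second order at $\alpha=0$. It is therefore $\alpha^2ab$ times an analytic function. On $[0,2\rho]^2$ its value, gradient and Hessian are $O(\alpha^2\rho^2)$, $O(\alpha^2\rho)$ and $O(\alpha^2)$, respectively.

If $F_0$ is the tangent plane of $F$ at $(\rho,\rho)$, then
$$F_0(a,b)-F(a,b)\le C\alpha^2\rho\,[\mathrm{kl}(a\|\rho)+\mathrm{kl}(b\|\rho)]. \tag{11}$$
On $[0,2\rho]^2$ this follows from Taylor's theorem and $\mathrm{kl}(a\|\rho)\ge(a-\rho)^2/(4\rho)$. Elsewhere it follows from $F\ge0$, $F_0\le C\alpha^2\rho\max(a,b)$, and $\mathrm{kl}(a\|\rho)\ge a/8$ for $a\ge2\rho$.

Conditioning on a transcript multiplies the law by a product $f(U)g(V)$. This preserves the odds ratio or makes one variable constant. Averaging (11) over the posterior means gives $s_\infty\le C\alpha^2\rho$.

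Now take two groups of $M=\lfloor d/2\rfloor$ nodes, leaving any extra node isolated. Join the groups by a uniformly random perfect matching of such edges. The law $Q$ is the same for all $M!$ matchings, and a broadcast protocol is a two-party protocol between the groups.

Condition on the public randomness. By (10), the transcript has information at most $C\alpha^2\rho\,dk$ about the matching. By data processing, this information is also at most $nMF(\rho,\rho)\le Cnd\alpha^2\rho^2$. Fano's inequality requires it to be at least $\frac34\log M!-\log2$, which is of order $d\log d$. ∎

### 6.2 One-Shot Protocols

**Theorem 4.** *There is an absolute constant $C$ such that, for every sufficiently large $\lambda$, there are $d\le\lambda^C$ and $\alpha\ge\lambda^{-C}$ with the following property. Every one-shot protocol that learns $\mathcal I(d,\lambda,\alpha)$, from any number of samples, has*
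$$k\ge\lambda^{-C}e^{3\lambda}.$$

The proof is in Appendix A. The hard model has an affine function that is usually of size $e^{-\lambda/2}$, and of constant size with probability about $e^{-2\lambda}$. Its small values carry little information, but they make its large values expensive to locate.

**Corollary 1.** *The least $c$ for which $\mathcal I(d,\lambda,\alpha)$ can always be learned at cost $\mathrm{poly}\cdot e^{c\lambda}$ is $3$ for one-shot protocols. It is $2$ for protocols with two or more rounds.*

## 7 Conclusion

On vertically distributed data, the graph of an Ising model can be learned with far fewer bits per machine than samples. Sketching lowers the exponent of the width from four to three, and one round of feedback lowers it to two. Neither exponent can be improved.

Several questions remain. Our decoders use exhaustive search, and we make no claim about running time. The bounds for arbitrary graphs contain polynomial factors in $d$, so they give a saving only when $\lambda$ is large compared with $\log(d/\alpha)$. The model in Theorem 4 has degree growing with $\lambda$, which leaves the one-shot cost at bounded degree open. Larger alphabets and higher-order interactions are also not covered.

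## Appendix A: Proof of Theorem 4

Let $\mu=\lambda-C'$ for a suitable constant $C'$. In this appendix $\mathrm{poly}$ denotes a fixed power of $\mu$. Choose $B=2^J$ between $e^{\mu/2}$ and $2e^{\mu/2}$.

### A.1 The Two Models

**A quadratic constraint.** Let $a,b\in\{0,\dots,B-1\}$, written in binary, and put $a^+=\min(a+1,B-1)$. The product of the Hamming distances from $b$ to $a$ and to $a^+$ is
$$\sum_{r,r'}\ \sum_{\sigma,\sigma'\in\{0,1\}}\mathbf 1[a_r\ne\sigma,\ a^+_{r'}\ne\sigma']\cdot\mathbf 1[b_r=\sigma,\ b_{r'}=\sigma']. \tag{12}$$
Compute the first factors from $a$ by a *left* circuit, and the second factors from $b$ by a *right* circuit. Each uses $\mathrm{poly}$ many AND and NOT gates.

Introduce a variable for every input and gate, $n_0$ variables in all. Let $\mathcal E$ be (12), written in the output variables, plus one penalty for each gate. The penalty is $xy-2xz-2yz+3z$ for $z=x\wedge y$, and $(x+z-1)^2$ for $z=\neg x$.

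Then $\mathcal E$ is quadratic, nonnegative and integer valued. It vanishes exactly when all gates are correct and $(a,b)$ is one of
$$(0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (B-1,B-1). \tag{13}$$
Rewrite $\mathcal E$ as a multilinear polynomial in $\pm1$ variables. Its coefficients are multiples of $1/4$.

**Reducing the width.** Replace each variable $v$ by a block of $M$ spins with average $\bar x_v$. For each of the $2J$ inputs add one *readout spin* $c_v$. Every spin belongs to the left or right side, according to its circuit. Give a configuration $x$ of all these spins the weight $e^{\mathcal H(x)}$, where
$$\mathcal H(x)=\frac\kappa M\sum_v\ \sum_{i<j\text{ in block }v}x_ix_j-(n_0+2\mu)\,\mathcal E(\bar x)+\mu\sum_{v\text{ input}}c_v\bar x_v .$$
Take $M\le\mathrm{poly}$ odd and so large that the last two terms contribute at most $1$ to the width of each block spin. Put $\kappa=2+\log(n_0M)$.

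From now on, $a$ and $b$ denote the numbers encoded by the readout spins. A *ground state* has constant blocks, $\mathcal E=0$, and each readout equal to its block. The $2B-1$ ground states have equal weight, which we normalize to $1$. We claim that

(P1) each ground state has probability at least $1/(CB)$;

(P2) flipping one block spin changes a probability by at most a factor $\mathrm{poly}$;

(P3) $P(|a-b|>1)\le CJe^{-2\mu}$.

Property (P2) holds because block spins have width at most $\kappa+1$. For the other two, round each block to its majority. If this changes $f$ spins, it raises $\mathcal H$ by at least $(\kappa-2)f$. So the configurations with a given rounding have total weight at most $(1+e^{2-\kappa})^{n_0M}\le e$ times the weight of that rounding.

The rounded configurations other than ground states have total weight at most
$$2B\big[(1+e^{-2\mu})^{2J}-1\big]+2^{n_0}e^{-n_0-2\mu}(1+e^{-2\mu})^{2J}\le CJBe^{-2\mu}.$$
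This proves (P1) and (P3).

**The unknown edge.** Let $v^*$ be the most significant input bit of $a$, and put
$$\chi_2=\frac1J\sum_{v\ne v^*}c_v,\qquad\chi_1=\chi_2+\frac{a-b}{JB}.$$
Add two spins, written as $y_1,y_2\in\{0,1\}$, and define
$$P_1(x,y)\propto\exp\big(\mathcal H(x)+y_1(\chi_1+\tau-2\mu)+y_2(\chi_2-2\mu)\big).$$
Since $|\chi_1-\chi_2|\le1$, continuity gives a $\tau\in[-1,1]$ for which $y=(1,0)$ and $y=(0,1)$ are equally likely. Let $P_2$ be $P_1$ with $y_1$ and $y_2$ exchanged.

The graphs differ, because $c_{v^*}$ is adjacent to $y_1$ in $P_1$ but not in $P_2$. In $\pm1$ variables both models have width at most $\mu+C'$. They have $d\le\mathrm{poly}$ spins, and all nonzero couplings have absolute value at least $1/\mathrm{poly}$.

Since $|\chi_1|,|\chi_2|\le3$, properties (P1)–(P3) also hold conditionally on each value of $y$, with different constants. Moreover, $P_1(y=0)\ge1/2$ and $P_1(y_1+y_2=1)\le Ce^{-2\mu}$.

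### A.2 Reduction to a Single Sample

Fix the protocol's randomness so that its average success probability over the two models is at least $3/4$. Let $\Pi$ consist of the messages of the machines holding $x$, so that $H(\Pi)\le dk$. Give the center all the $y$ data, denoted by $Y$, for free. In the rest of this appendix the subscript $s$ indexes samples.

Put $S=y_1+y_2$ and $Z=y_1-y_2$, and let $Q=(P_1+P_2)/2$ be a reference law for one sample. The laws of $(x,S)$ and of $y$ are the same under $P_1$, $P_2$ and $Q$. Under $Q$, the variable $Z$ is independent of $x$ given $S$.

Since $\Pi$ depends only on the $x$ data,
$$\mathcal D:=D_{\rm KL}\big(P_1(\Pi,Y)\,\|\,Q(\Pi,Y)\big)=I\big((Z_s)_s;\Pi\mid(S_s)_s\big)\le\sum_sI(Z_s;\Pi,Y_{-s}\mid S_s). \tag{14}$$
All information quantities are under $P_1$. By symmetry, the divergence for $P_2$ also equals $\mathcal D$. The success probability and Pinsker's inequality force $\mathcal D\ge1/8$.

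Independently for each sample $s$, choose a uniform side and then a uniform block spin $g_s$ on that side. Define three levels of side information:

- $W^0_s=Y_s$.
- $W^1_s$ consists of $Y_s$, the chosen side, and the values of all spins on the other side.
- $W^2_s$ consists of $Y_s$, the index $g_s$, and the values of all spins except $g_s$.

Each level is a function of the next. Put $I^r_s=I(x^{(s)};\Pi\mid W^r)$ for $r=0,1,2$. The samples are independent given $W^r$, so
$$\sum_sI^r_s\le H(\Pi)\le dk. \tag{15}$$

Fix $s$. Let $K^r_x$ be the law of $(\Pi,W^r_{-s})$ given $x^{(s)}=x$, and put
$$D^r(x,x')=\sum_o\Big(\sqrt{K^r_x(o)}-\sqrt{K^r_{x'}(o)}\Big)^2 .$$
This squared Hellinger distance is at most the relative entropy, and its square root satisfies the triangle inequality. By data processing, $D^0\le D^1\le D^2$.

Let $\nu$ be the law of $x$ given $S=1$, and let $O=(\Pi,Y_{-s})$. Given $S_s=1$, the variable $Z_s$ is a fair sign. Its conditional mean given $x^{(s)}=x$ is
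$$\tanh\Big(\frac\tau2+\frac{a-b}{2JB}\Big)=\tanh\frac\tau2+f(x).$$
Here $|f|\le1$ everywhere, and $|f|\le1/B$ when $|a-b|\le1$.

Write $\bar K=\mathbb E_\nu K^0_x$. Bounding mutual information by $\chi^2$-information gives
$$I(Z_s;O\mid S_s=1)\le\sum_o\frac{\big(\mathbb E_\nu[f(x)(K^0_x(o)-\bar K(o))]\big)^2}{\bar K(o)}\le4\,\mathbb E_{\nu\otimes\nu}\big[f(x)^2D^0(x,x')\big].$$
For the last step, factor $K^0_x-\bar K$ as a difference of squares. Then use Cauchy–Schwarz, the bound $\mathbb E_\nu(\sqrt{K^0_x}+\sqrt{\bar K})^2\le4\bar K$, and convexity of the squared Hellinger distance.

The law $\nu$ is at most a constant times the law of $x$ given $y=0$, and $y=0$ has probability at least $1/2$. Hence $\mathbb E_{\nu\otimes\nu}D^0\le CI^0_s$. With (P3), we obtain
$$I(Z_s;O\mid S_s)\le Ce^{-2\mu}\Big(\frac{I_s^0}{B^2}+Je^{-2\mu}\max_{x,x'}D^1(x,x')\Big). \tag{16}$$

### A.3 Sensitivity to a Single Sample

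**Lemma 7.** $\displaystyle\max_{x,x'}D^1(x,x')\le\mathrm{poly}\cdot B^2(I^1_s+I^2_s)$.

*Proof.* The quantity $I^r_s$ is the mean relative entropy between $K^r_x$ and its conditional average given $W^r_s$. Suppose that $x$ and $x'$ each occur jointly with the same value $\omega$ of $W_s^r$, with probability at least $\pi$. Then $\omega$ contributes at least $\pi D^r(x,x')/2$ to $I^r_s$. We use this in the first two steps.

*Ground states.* Consecutive ground states in the list (13) agree on one whole side. They thus share a value of $W^1_s$ with $Y_s=0$, and different consecutive pairs share different values. By (P1), the sum of $D^1$ over consecutive pairs is at most $CBI^1_s$. The triangle inequality and Cauchy–Schwarz give $D^1\le CB^2I^1_s$ for any two ground states.

*Changing block spins.* Let $x$ be a ground state, and let $x^g$ be $x$ with block spin $g$ flipped. By (P1) and (P2),
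$$D^2(x,x^g)\le\mathrm{poly}\cdot BI^2_s .$$

Let $x'$ be obtained from $x$ by flipping an arbitrary set $G$ of block spins. Given $W^2_{-s}$, every other sample has only one unknown spin. The remaining inputs of the machines are therefore independent, and $K^2_x(o)$ factors over the coordinates of $x$. On the support of $K_x^2$ we thus have
$$\sqrt{K^2_{x'}/K^2_x}=\prod_{g\in G}\rho_g,\qquad\text{where }\rho_g=\sqrt{K^2_{x^g}/K^2_x}.$$

For nonnegative numbers $\rho_g$ and $\Sigma=\sum_g|\rho_g-1|$,
$$\prod_g\rho_g\ge1+\sum_g(\rho_g-1)-2\Sigma^2 .$$
For $\Sigma\le1$ this follows by expanding the product. For $\Sigma>1$ the right side is negative.

Take expectations under $K^2_x$, and use $1-\mathbb E\rho_g=D^2(x,x^g)/2$ and $\mathbb E(\rho_g-1)^2\le D^2(x,x^g)$. This gives
$$D^1(x,x')\le D^2(x,x')\le(1+4d)\sum_{g\in G}D^2(x,x^g).$$

Call a configuration *valid* if its readout pair $(a,b)$ appears in (13). The first two steps prove the claimed bound for any two valid configurations.

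*Arbitrary configurations.* Write $x=(u,v)$ for the left and right sides. Choose $v'$ and $u'$ so that $(u,v')$ and $(u',v)$ are valid, for example by making the two readouts equal.

Given $W^1_{-s}$, the remaining inputs of the two sides are independent. So $K^1_{(u,v)}(o)=F_u(o)G_v(o)$ for nonnegative functions $F_u$ and $G_v$. Multiply $F_u+F_{u'}\ge2\sqrt{F_uF_{u'}}$ by $\sqrt{G_vG_{v'}}$ and sum over $o$. As in [15], this yields
$$D^1\big((u,v),(u,v')\big)+D^1\big((u',v),(u',v')\big)\le2D^1\big((u,v'),(u',v)\big).$$
Hence every configuration is within the claimed distance of a valid one. The triangle inequality completes the proof. ∎

Substitute Lemma 7 into (16), sum over $s$, and use (14) and (15). Since $B^2\asymp e^{\mu}$,
$$\frac18\le\mathcal D\le\mathrm{poly}\cdot e^{-2\mu}\big(B^{-2}+e^{-2\mu}B^2\big)\,dk\le\mathrm{poly}\cdot e^{-3\mu}k .$$
This proves Theorem 4. ∎
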